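# Algebraic Existence Conditions for Linear Distributed Unknown Input Observers with Limited Messages: A Classification of Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of a centralized unknown input observer (UIO) for a linear time-invariant (LTI) plant can be checked by finitely many operations on the plant matrices. This article determines the tree networks on which distributed UIOs have a comparable condition. The nodes are LTI systems of any finite order, each sends a prescribed number of scalar signals to its parent, and the root must estimate a prescribed part of the state. No local rank or detectability assumption is made. If the tree has at most two leaves, existence is decided by local conditions at finitely many unstable frequencies. If it has three leaves, at most one of which is an only child, one further condition on the nonnegative real axis is needed. In both cases the criterion is necessary and sufficient, and it reduces to finitely many computable polynomial inequalities in the plant data. On every other tree, we exhibit a family of plants with at most nine states for which no finite system of polynomial inequalities describes existence. As a consequence of the positive result, disturbance decoupling with internal stability by two decentralized LTI controllers is decidable for strictly proper plants with rational data.

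## I. Introduction

The existence theory of centralized UIOs is classical [1]–[3]. Zhao, Yang, Li and Chen [4] recently expressed it through one conditioned invariant subspace, in the form $\mathscr W_g^*\cap\operatorname{Ker}C=0$, and stressed that their construction also serves to estimate part of the state. Conditions of this kind are necessary and sufficient, involve finitely many operations, and do not depend on the order of the observer.

The distributed theory is less complete. The designs in [5], [6] require a rank condition at every node. The same paper [4] lifts this requirement for bounded inputs by means of discontinuous coupling, and [7] proves a joint geometric condition necessary and sufficient for observers of a given form. Exact conditions for discrete-time observers with augmented states appear in [8]. These works reconstruct the whole state. For partial estimation, centralized conditions need not carry over to a given distributed architecture [9]. The messages needed to compute a linear function have been studied for two static sensors [10] and for networks over finite fields [11], where stability plays no role.

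This leaves a basic question. For which networks can the centralized existence condition have an exact distributed counterpart? We answer it for LTI nodes on a rooted tree, with a limit on the dimension of every message sent toward the root. Call a tree *narrow* if it has at most two leaves, or three leaves of which at most one is an only child. Narrow trees may have any number of nodes, and they include all paths, such as the network simulated in [4]. The contributions are as follows.

1. On narrow trees we give a necessary and sufficient existence condition for every plant (Theorem 1).
2. We turn this condition into finitely many computable polynomial inequalities (Theorem 2). This cannot be done by bounding the observer order, since with three leaves no bound in terms of the dimensions exists.
3. We prove that narrow trees are the only ones with such a description for all plant and message dimensions (Theorem 3). On any other tree, no refinement of the usual subspace and rank tests can be exact.
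4. We obtain a decision procedure for decentralized disturbance decoupling [12] with internal stability, for two LTI controllers and a strictly proper plant (Corollary 1). The centralized case was solved in [13]. We know of no earlier general test for two controllers.

The obstructions in our examples come from stabilization theory. They are the parity condition of Youla, Bongiorno and Lu [14] and the omitted-value argument of Blondel and Gevers [15]. The main work is to show that on narrow trees there is no global obstruction away from the real axis. The proof combines Gabriel's theorem [16] with a pole removal argument in the spirit of the Oka principle [17].

Section II collects the tools, and Section III formulates the problem. Section IV establishes the existence conditions. Section V gives the examples that make the classification sharp, and Section VI concludes.

## II. Preliminaries

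### A. Notation

We write transfer functions in the variable $\sigma=(1-s)/(1+s)$. The closed right half-plane together with $\infty$ becomes the closed unit disc $\mathbb D$, and $[0,\infty]$ becomes $\mathbb I=[-1,1]$. Polynomials, poles and zeros refer to $\sigma$.

Let $\mathbb F=\mathbb R(\sigma)$. Its elements without poles in $\mathbb D$ are the proper stable transfer functions. They form a principal ideal domain $\mathbb S$ [18], and a matrix over $\mathbb S$ is called *stable*. Ranks, images and kernels of rational matrices are taken over $\mathbb F$. The order of vanishing at $\lambda$ is $\operatorname{ord}_\lambda$; for a matrix it is the minimum over the entries. Vertical stacking is denoted by $\operatorname{col}$.

### B. Systems of Subspaces

A decomposition $\mathscr U=\bigoplus_j\mathscr V_j$ *splits* a subspace $\mathscr U'\subseteq\mathscr U$ if $\mathscr U'=\bigoplus_j(\mathscr U'\cap\mathscr V_j)$. A *chain* is a finite family of nested subspaces.

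**Lemma 1** ([16]). *Let $\mathscr U$ be a finite-dimensional space over any field.*

*(a) Any two chains are split by a common decomposition of $\mathscr U$ into lines.*

*(b) Any chain and two further subspaces are split by a common decomposition into lines and planes.*

These are the cases A and D of Gabriel's theorem. The dimension vectors of the indecomposable summands are positive roots, whose coefficients are at most one in type A and at most two in type D.

### C. Semialgebraic Sets

A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. We call it *computable* if an algorithm produces such a description with integer coefficients. By the Tarski–Seidenberg theorem, both properties survive quantification over real variables [19], [20].

In particular, a condition on plants of fixed dimensions is semialgebraic if it is assembled from finitely many subspace operations, rank tests over the unstable region, and splittings into stable and unstable modes.

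For a nonzero power series $\phi(t)$, let $\operatorname{ord}\phi$ be its order and $\operatorname{ac}\phi$ its lowest nonzero coefficient. For a real series, the *right sign* is the sign of $\operatorname{ac}\phi$, and the *left sign* is the sign of $(-1)^{\operatorname{ord}\phi}\operatorname{ac}\phi$.

**Lemma 2.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Consider a Boolean combination of conditions on finitely many polynomials in $\mathbb Z[\theta,t,h]$. Each condition states that one of them vanishes, compares two orders, or, if $\mathbb K=\mathbb R$, prescribes a left or right sign. Then the parameter vectors $\theta$ over $\mathbb K$ for which a solution $h\in\mathbb K[[t]]^\ell$ exists form a computable semialgebraic set.*

*Proof.* Pas's theorem [21] states that, for Henselian valued fields of residue characteristic zero equipped with $\operatorname{ord}$ and $\operatorname{ac}$, quantifiers over the valued field can be eliminated. The elimination is effective because the theory is recursively axiomatized.

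Eliminating $h$ leaves a formula in the orders and lowest coefficients of finitely many polynomials in $\mathbb Z[\theta,t]$, with quantifiers only over $\mathbb Z$ and $\mathbb K$. Partition the parameter space according to the first nonzero coefficient of each polynomial. On each piece the orders are constant and the lowest coefficients are polynomials in $\theta$. The procedures of Presburger and Tarski remove the remaining quantifiers. ∎

## III. Problem Statement

Consider the plant

$$\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu\quad(i=0,\dots,N),\qquad z=Hx,\tag{1}$$

where $x\in\mathbb R^n$, the input $u$ is piecewise continuous, and $z\in\mathbb R^q$ is to be estimated. Node $i$ has access only to $y_i$, which may be empty. Inputs known at node $i$ are included in $y_i$ through $D_i$, so different nodes may have different unknown inputs. Let $y$, $C$ and $D$ denote the stacked quantities.

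The nodes form an undirected tree with root $0$. A *leaf* is a node other than the root that has no children. Let $\mathcal T_i$ consist of node $i$ and its descendants.

Each node is a finite-dimensional LTI system driven by its measurement and by messages from its neighbors. The message from node $i\geq1$ to its parent has dimension at most $r_i$, called the *width* of the link. Messages to children are unrestricted. Feedthrough is allowed, provided that the interconnection is well posed. The root produces an estimate $\hat z$, which it can pass down to all nodes.

**Definition 1.** Such a network is a *distributed UIO* if $z(t)-\hat z(t)\to0$ for all inputs and all initial states of the plant and the nodes. A *centralized UIO* is a single finite-dimensional LTI system, driven by $y$, with the same property.

**Problem 1.** Given the plant, the tree and the widths, determine whether a distributed UIO of some order exists.

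**Definition 2.** The tree is *narrow* if it has at most two leaves, or exactly three leaves of which at most one is the only child of its parent.

## IV. Unknown Input Observer

We first describe the distributed UIOs among the centralized ones. We then decompose the resulting constraints and remove unstable poles.

### A. From Centralized to Distributed UIOs

Consider the equation

$$\begin{bmatrix}Y&X\end{bmatrix}\Pi=\begin{bmatrix}H&0\end{bmatrix},\qquad 
\Pi=\begin{bmatrix}(1-\sigma)I-(1+\sigma)A&-(1+\sigma)B\\ C&D\end{bmatrix}.\tag{2}$$

Partition $X=[X_0\ \cdots\ X_N]$ conformally with $y$, and let $X_{[i]}$ collect the blocks $X_j$ with $j\in\mathcal T_i$.

**Definition 3.** A *design* is a solution $(Y,X)$ of (2) over $\mathbb F$ with $\operatorname{rank}X_{[i]}\le r_i$ for $i=1,\dots,N$.

**Lemma 3.** *A centralized UIO exists if and only if (2) has a stable solution. A distributed UIO exists if and only if there is a stable design. In that case it can be built from stable filters without feedback between nodes.*

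*Proof.* The centralized argument is standard; compare [2]. Let $X$ be the transfer matrix from $y$ to $\hat z$. Convergence with $x=0$ and $u=0$, for all initial states of the observer, makes $X$ stable.

Put $Y_0=(H-XC)(sI-A)^{-1}$. Apart from a decaying transient, the error is the response of $Y_0$ to $x(0)$ plus the response of $Y_0B-XD$ to $u$. Taking $u=0$ shows that $Y_0$ must be stable. Sinusoidal inputs then give $Y_0B=XD$. These conditions are also sufficient when $X$ has a stable realization. With $Y=Y_0/(1+\sigma)$, they say that $(Y,X)$ is a stable solution of (2).

Now suppose that the observer is distributed. Fix $i\ge1$, regard $y$ as a free input of the network, and set $y_j=0$ for $j\notin\mathcal T_i$. The outputs $v$ of the nodes outside $\mathcal T_i$, including $\hat z$, satisfy $(I-K)v=K'\mu_i$, where $\mu_i$ is the message of node $i$ to its parent. By well-posedness, $[I-K\ \ -K']$ has full row rank. The solutions $(v,\mu_i)$ therefore form an $\mathbb F$-space of dimension at most $r_i$. Hence $\operatorname{rank}X_{[i]}\le r_i$.

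Conversely, take a stable design. The $\mathbb S$-module generated by the rows of $X_{[i]}$ is free of rank at most $r_i$. Thus there are stable matrices $L_i$ and $G_i$, with $L_i$ having at most $r_i$ rows, such that $X_{[i]}=G_iL_iX_{[i]}$. Let the nodes compute

$$\hat z_i=X_iy_i+\sum_{j\text{ child of }i}G_j\mu_j,\qquad \mu_i=L_i\hat z_i\ \ (i\ge1),\qquad \hat z=\hat z_0 .$$

By induction from the leaves, the transfer matrix from the measurements in $\mathcal T_i$ to $\hat z_i$ is $X_{[i]}$. The network therefore realizes $X$. ∎

Only bounded inputs were used for necessity, so restricting Definition 1 to bounded inputs changes nothing. If all $r_i\ge q$, the rank constraints are void and the centralized condition suffices on every tree.

To solve (2), take a Smith form $U\Pi V=\operatorname{diag}(E,0)$ over $\mathbb R[\sigma]$, with $E$ nonsingular. Partition $U=\operatorname{col}(U_1,U_2)$ and $V=[V_1\ V_2]$ accordingly, and let $k$ be the number of rows of $U_2$. Equation (2) is solvable over $\mathbb F$ exactly when $[H\ 0]V_2=0$. With $Z=[H\ 0]V_1E^{-1}$, its solutions are

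$$\begin{bmatrix}Y&X\end{bmatrix}=\begin{bmatrix}Z&W\end{bmatrix}U=\begin{bmatrix}I_q&W\end{bmatrix}M,\qquad M=\operatorname{col}(ZU_1,U_2),\tag{3}$$

where $W\in\mathbb F^{q\times k}$ is free. Since $U$ is unimodular, the poles of the solution in $\mathbb D$ are those of $Z$ together with those of $W$. A centralized UIO thus exists exactly when $[H\ 0]V_2=0$ and $Z$ is stable.

Let $\mathscr M_i\subseteq\mathbb F^{q+k}$ be spanned by the columns of $M$ that correspond to $X_{[i]}$. The rank constraints become

$$\dim\big(\begin{bmatrix}I_q&W\end{bmatrix}\mathscr M_i\big)\le r_i,\qquad i=1,\dots,N.\tag{4}$$

It remains to decide whether (4) has a stable solution $W$. The only property of the subspaces used below is that $\mathscr M_j\subseteq\mathscr M_i$ whenever $j\in\mathcal T_i$.

### B. Subspace Decomposition

**Definition 4.** A *pattern* $\nu$ is a list of blocks. Block $j$ consists of a size $\kappa_j\in\{1,2\}$ and subspaces $\mathscr N_{j1},\dots,\mathscr N_{jN}\subseteq\mathbb F^{\kappa_j}$, each spanned by vectors with entries in $\{0,1\}$. We require

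$$\sum_j\kappa_j=k,\qquad \sum_j\dim\mathscr N_{ji}\ge\dim\mathscr M_i-r_i\quad(i=1,\dots,N).$$

The pattern is *simple* if all sizes equal one.

There are finitely many patterns. For block $j$, consider the $\mathbb F$-space

$$\{\Phi_j\in\mathbb F^{(q+k)\times\kappa_j}:\ \Phi_j\mathscr N_{ji}\subseteq\mathscr M_i\ \text{ for all }i\}.$$

Choose a basis of polynomial matrices, and let $h_j$ be the vector of coordinates in this basis. Let $h=\operatorname{col}(h_1,h_2,\dots)$ have $\ell$ entries. Write

$$\begin{bmatrix}\Phi_1(h_1)&\Phi_2(h_2)&\cdots\end{bmatrix}=\operatorname{col}(P,Q),\qquad g=\det Q,\qquad f=-P\operatorname{adj}Q,\tag{5}$$

where $Q$ is $k\times k$. Up to sign, $g$ and the entries of $f$ are maximal minors of $\operatorname{col}(P,Q)$. They are therefore polynomials in $(\sigma,h)$, homogeneous of degree $\kappa_j$ in $h_j$.

Patterns for which $g$ is identically zero are discarded. For each remaining pattern, the set

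$$\Lambda_\nu=\{\lambda\in\mathbb D:\ g(\lambda,\cdot)\equiv0\}$$

is finite and symmetric about the real axis. For a function $h(\sigma)$, write $g[h]=g(\sigma,h(\sigma))$ and $f[h]=f(\sigma,h(\sigma))$.

**Lemma 4.** *On a narrow tree, $W\in\mathbb F^{q\times k}$ satisfies (4) if and only if $W=f[h]/g[h]$ for some pattern and some $h\in\mathbb R[\sigma]^\ell$ with $g[h]\ne0$. With at most two leaves, simple patterns suffice.*

*Proof.* Put $\mathscr U=\operatorname{Ker}[I_q\ W]$ and $\mathscr U_i=\mathscr U\cap\mathscr M_i$. Then $\dim\mathscr U=k$, and (4) says that $\dim\mathscr U_i\ge\dim\mathscr M_i-r_i$.

If $W=f[h]/g[h]=-PQ^{-1}$, the columns in (5) form a basis of $\mathscr U$. Then $\mathscr U_i$ contains $\bigoplus_j\Phi_j\mathscr N_{ji}$, and (4) follows.

For the converse, we split all the $\mathscr U_i$ simultaneously. With at most two leaves they form at most two chains, and Lemma 1(a) splits them into lines.

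With three leaves, let $a$ and $b$ be two that are not only children, and let $c$ be the third. The nodes on the path from $c$ toward the root give one chain. Consider any node that is off this path and differs from $a$ and $b$. Its subtree contains the parent of $a$ or of $b$, hence two leaves, hence both $a$ and $b$. These remaining nodes therefore give a second chain, whose members contain $\mathscr U_a$ and $\mathscr U_b$.

Let $\mathscr S$ be the smallest member of the second chain, or $\mathscr U$ if that chain is empty. By Lemma 1(a), a decomposition of $\mathscr U$ into $\mathscr S$ and lines splits both chains. It also splits $\mathscr U_a,\mathscr U_b\subseteq\mathscr S$. Inside $\mathscr S$ the second chain is trivial, so Lemma 1(b) completes a splitting into lines and planes.

The $\mathscr U_i$ are covered by three chains, so they cut at most three distinct lines out of any plane. Choose a basis $v,v'$ of the plane such that these lines are among those spanned by $v$, $v'$ and $v+v'$. Each summand now gives a block, with its basis as $\Phi_j$ and the coordinates of its intersection with $\mathscr U_i$ as $\mathscr N_{ji}$. The blocks form a pattern.

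Multiplying each $\Phi_j$ by a scalar makes $h_j$ polynomial. Finally, $\mathscr U$ projects isomorphically onto the last $k$ coordinates. Thus $Q$ is nonsingular and $W=-PQ^{-1}$. ∎

### C. Existence of a Distributed UIO

**Definition 5.** A vector $h\in\mathbb R[\sigma]^\ell$ is *regular on* $\Gamma\subseteq\mathbb D$ if $g[h]\ne0$ and $f[h]/g[h]$ has no pole in $\Gamma$. A pattern is *solvable on* $\Gamma$ if such an $h$ exists.

A pattern is always solvable at a single point outside $\Lambda_\nu$. We shall use two perturbation rules. Both hold because $f[h']-f[h]$ and $g[h']-g[h]$ are polynomial combinations of the entries of $h'-h$.

**(P1)** Suppose that $h$ is regular at $\lambda$ and $\operatorname{ord}_\lambda(h'-h)>\operatorname{ord}_\lambda g[h]$. Then $h'$ is regular at $\lambda$, and $g[h']$ has the same order there as $g[h]$. This also holds for power series at $\lambda$.

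**(P2)** Let $h$ be continuous on $\mathbb I$, and let $d$ be a nonzero real polynomial. Suppose that $|g[h]|\ge c|d|$ and $\|f[h]\|\le c'|d|$ on $\mathbb I$, with $c>0$. Then $h+d\phi$ satisfies bounds of the same form for all continuous $\phi$ of sufficiently small supremum norm. If $h+d\phi$ is a polynomial, it is regular on $\mathbb I$.

The next lemma is the step that needs blocks of size at most two.

**Lemma 5.** *Let $\psi(\xi,\eta)$ be a homogeneous form of degree one or two with coefficients in $\mathbb R[\sigma]$. Put $a=\psi(1,0)$ and $c=\psi(0,1)$. Suppose that $a\neq0$, $a(\lambda)=0$ and $c(\lambda)\ne0$. If the degree is two, suppose also that $\lambda\notin\mathbb R$. Write $a=\pi a_0$, where $\pi$ collects all factors that vanish at $\lambda$ or $\bar\lambda$. Then there are $\xi,\eta\in\mathbb R[\sigma]$ such that $\psi(\xi,\eta)/a_0$ is a polynomial without zeros in $\mathbb D$.*

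*Proof.* In degree one, $\pi$ and $c$ are coprime. Solve $\pi\xi+c\eta'=1$ and put $\eta=a_0\eta'$. Then $\psi(\xi,\eta)=a_0$.

In degree two, write $\psi=a\xi^2+b\xi\eta+c\eta^2$ and $\Delta=b^2-4ac$. If $\Delta=0$, Gauss's lemma gives $\psi=\gamma\psi_1^2$, with $\gamma\in\mathbb R[\sigma]$ and $\psi_1$ a linear form over $\mathbb R[\sigma]$. Here $\gamma(\lambda)\neq0$, and the first case applies to $\psi_1$.

Suppose that $\Delta\ne0$. Let $\Sigma$ be the normalization of the affine curve $w^2=\Delta(\sigma)$. Its components are noncompact Riemann surfaces. Let $\iota$ be the involution $w\mapsto-w$, and put $\omega=(b+w)/(2a)$. Since $\omega\cdot(\omega\circ\iota)=c/a$, the function $\omega$ vanishes identically on no component.

Every meromorphic function $\chi$ on $\Sigma$ can be written uniquely as $\chi=\xi+\eta\omega$, with $\xi,\eta$ meromorphic in $\sigma$. Explicitly,

$$\eta=\frac{a(\chi-\chi\circ\iota)}{w},\qquad \xi=\chi-\eta\omega,\qquad \psi(\xi,\eta)=a\,\chi\cdot(\chi\circ\iota).\tag{6}$$

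Let $\Omega\subset\mathbb C$ be the finite set of zeros of $a\Delta$. On a noncompact Riemann surface, every divisor is the divisor of a meromorphic function, and finite jets of a holomorphic function can be prescribed at finitely many points [22, §26]. Prescribe a divisor first, and then multiply by the exponential of a function with suitable jets. For any integer $L$, this gives a meromorphic $\chi_1$ such that:

- $\chi_1$ has no zeros or poles away from the points above $\Omega$;
- $\chi_1/\omega-1$ vanishes to order at least $L$ above $\lambda$;
- $\chi_1-1$ vanishes to order at least $L$ above $\Omega\setminus\{\lambda\}$.

Conjugation lifts to $\Sigma$. Define $\chi_1^*(\sigma,w)=\overline{\chi_1(\bar\sigma,\bar w)}$ and $\chi=\chi_1\chi_1^*$. Since $\omega^*=\omega$ and $\lambda\ne\bar\lambda$, the function $\chi$ agrees to high order with $\omega$ above $\lambda$ and $\bar\lambda$. It agrees to high order with $1$ above the other points of $\Omega$.

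Define $\xi,\eta$ by (6). They are holomorphic outside $\Omega$, and they are real on the real axis because $\chi^*=\chi$. For large $L$, the pair $(\xi,\eta)$ agrees to any prescribed order with $(0,1)$ at $\lambda,\bar\lambda$, and with $(1,0)$ at the other points of $\Omega$. In particular, $\xi$ and $\eta$ are entire.

It follows that $\psi(\xi,\eta)$ is nonzero at $\lambda,\bar\lambda$ and has the order of $a$ at the other points of $\Omega$. By (6), it has no zeros outside $\Omega$. Hence $\psi(\xi,\eta)/a_0$ is entire and has no zeros.

Finally, write $\xi=\xi_0+a_0\xi_1$ and $\eta=\eta_0+a_0\eta_1$, with real polynomials $\xi_0,\eta_0$ and real entire functions $\xi_1,\eta_1$. Then $a_0$ divides $\psi(\xi_0,\eta_0)$, so $\psi(\xi,\eta)/a_0$ is a polynomial in $(\sigma,\xi_1,\eta_1)$. Replacing $\xi_1,\eta_1$ by Taylor polynomials of high degree keeps it nonzero on $\mathbb D$. ∎

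We can now state the existence condition.

**Theorem 1.** *Consider Problem 1.*

*(i) If the tree has at most two leaves, a distributed UIO exists if and only if a centralized UIO exists and some simple pattern $\nu$ is solvable at each point of $\Lambda_\nu$ separately.*

*(ii) If the tree is narrow, a distributed UIO exists if and only if a centralized UIO exists and some pattern $\nu$ is solvable on $\mathbb I$ and at each point of $\Lambda_\nu$ separately.*

*Proof.* Necessity follows from Lemmas 3 and 4. For sufficiency, it is enough to construct an $h$ that is regular on $\mathbb D$.

*Step 1: combining the local solutions.* In case (i), the Chinese remainder theorem and (P1) give a single $h^0$ regular on $\Lambda_\nu$. Put $S=\Lambda_\nu$.

In case (ii), start from an $h$ regular on $\mathbb I$. Let $d$ be the factor of $g[h]$ that carries its zeros in $\mathbb I$. Let $e$ be a real polynomial that vanishes, to sufficiently high order, exactly at the nonreal points of $\Lambda_\nu$. Since $d$ and $e$ are coprime, there is a real polynomial vector $\phi$ such that $h+d\phi$ matches the local solutions at those points to that order.

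Choose a polynomial vector $\phi'$ uniformly close to $\phi/e$ on $\mathbb I$. By (P1) and (P2), the vector $h^0=h+d(\phi-e\phi')$ is regular on $\mathbb I\cup\Lambda_\nu$. Let $S$ consist of $\Lambda_\nu$ and the zeros of $g[h^0]$ in $\mathbb I$.

*Step 2: an extremal choice.* Call $h$ *admissible* if it is regular on $S$ and, in case (ii), $g[h]$ has no zero in $\mathbb I\setminus S$. The vector $h^0$ is admissible. Choose an admissible $h$ that minimizes the number of zeros of $g[h]$ in $\mathbb D\setminus S$, counted with multiplicity.

If there are none, we are done. Suppose that $\lambda$ is one. In case (ii), it is nonreal.

*Step 3: making one block act at $\lambda$.* Now let $d$ be a real polynomial whose zero set is $S$, with order exceeding that of $g[h]$ at each point of $S$. Consider $h'=h+d\phi$, where $\phi$ is a real polynomial vector of degree at most one with small coefficients.

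By (P1), $h'$ is regular on $S$, and the orders of $g[h']$ there are unchanged. By Rouché's theorem, the zeros of $g[h']$ in $\mathbb D\setminus S$ lie near those of $g[h]$ in $\mathbb D\setminus S$ and are no more numerous. Thus $h'$ is also an admissible minimizer.

Since $d(\lambda)\ne0$, the values $h'(\lambda)$ fill a neighborhood of $h(\lambda)$. This neighborhood lies in $\mathbb R^\ell$ if $\lambda$ is real, and in $\mathbb C^\ell$ otherwise. Shrink it to a product over the blocks. As $\lambda\notin\Lambda_\nu$, it contains a point where $g(\lambda,\cdot)\neq0$.

Move from $h(\lambda)$ to this point by changing one block at a time. At some step, $g(\lambda,\cdot)$ changes from zero to nonzero. After replacing $h$ by a suitable $h'$, we may therefore assume that $g[h](\lambda)=0$ and that changing only the value $h_j(\lambda)$ of one block makes $g$ nonzero. Choose a real polynomial vector $v$ such that $d(\lambda)v(\lambda)$ is this new value.

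*Step 4: removing the zero.* The expression

$$\psi(\xi,\eta)=g[h_1,\dots,\xi h_j+\eta\,dv,\dots]$$

is a form of degree $\kappa_j$. It satisfies the hypotheses of Lemma 5, with $\psi(1,0)=g[h]$. Take $\xi,\eta$ from that lemma, and let $h''$ be the resulting vector. In $\mathbb D$, the polynomial $g[h'']$ has the same zeros and multiplicities as $g[h]$, except that $\lambda$ and $\bar\lambda$ have been removed.

By homogeneity, $f[h'']\equiv\xi^{\kappa_j}f[h]$ modulo $d$. Hence, for $\zeta\in S$,

$$\operatorname{ord}_\zeta f[h'']\ge\min\{\operatorname{ord}_\zeta f[h],\operatorname{ord}_\zeta d\}\ge\operatorname{ord}_\zeta g[h]=\operatorname{ord}_\zeta g[h''].$$

Thus $h''$ is admissible and has fewer zeros, a contradiction. ∎

### D. A Finite Test

The conditions of Theorem 1 quantify over polynomials of unbounded degree. We now eliminate these quantifiers.

**Theorem 2.** *Fix a narrow tree, the widths and all dimensions in (1). The plants that admit a distributed UIO form a computable semialgebraic set. In particular, Problem 1 is decidable on narrow trees for rational data.*

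*Proof.* The Smith form and the bases in Section IV-B are obtained by a bounded number of arithmetic operations and zero tests. Branching on the tests divides the space of plants into finitely many computable semialgebraic pieces. On each piece the list of patterns is fixed, and the coefficient vector $\theta$ of each pair $(f,g)$ is a rational function of the plant data. The centralized condition following (3) is computable semialgebraic as well.

By Theorem 1(ii) and quantifier elimination, it remains to treat solvability at a nonreal point and solvability on $\mathbb I$. Throughout, $g\not\equiv0$.

*Nonreal points.* A real polynomial can have any prescribed finite complex jet at a nonreal point $\lambda$. By (P1), the pattern is solvable at $\lambda$ exactly when some $h\in\mathbb C[[t]]^\ell$ satisfies

$$g(\lambda+t,h)\ne0,\qquad \operatorname{ord}f(\lambda+t,h)\ge\operatorname{ord}g(\lambda+t,h).\tag{7}$$

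Lemma 2 applies with parameters $(\theta,\lambda)$.

*The real interval.* Compute a cylindrical algebraic decomposition [19] of the space of $(\theta,\sigma,h)$, in this order of variables, such that $g$ has constant sign on each cell. Let $\mathcal C$ be the set of cells that are open bands in each of the last $\ell+1$ coordinates.

For fixed $\theta$, the nonempty slices $c_\theta$, $c\in\mathcal C$, are disjoint open sets on which $g\neq0$. The complement of their union has dimension at most $\ell$, so it lies in the zero set of a nonzero polynomial $\beta_\theta(\sigma,h)$. Each slice is homeomorphic to the product of an open interval with $\mathbb R^\ell$, by a map that preserves $\sigma$.

For real $\lambda$ and $c,c'\in\mathcal C$, let $T(\theta,\lambda,c,c')$ be the following statement: some polynomial $h$ is regular at $\lambda$, and its graph lies in $c_\theta$ immediately to the left of $\lambda$ and in $c'_\theta$ immediately to the right.

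This statement is unchanged if real power series are allowed, with membership interpreted through left and right signs. Indeed, an open semialgebraic set is a finite union of sets given by strict inequalities [20, Thm. 2.7.2]. Membership does not depend on the description, by Tarski's transfer principle. Strict inequalities and (7) survive truncation at high order. Lemma 2 therefore shows that $T$ is computable semialgebraic.

We claim that the pattern is solvable on $\mathbb I$ exactly when there are points and cells with

$$-1=\sigma_0<\dots<\sigma_J=1,\qquad T(\theta,\sigma_j,c_j,c_{j+1})\quad(j=0,\dots,J).\tag{8}$$

Suppose that $h$ is regular on $\mathbb I$. By (P2), so is $h+g[h]v$ for every small constant vector $v$. Choose $v$ so that $\beta_\theta$ does not vanish identically on the graph. It then vanishes at finitely many values of $\sigma$. Those in $\mathbb I$, together with $\pm1$, give (8).

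Conversely, suppose that (8) holds, with local solutions $h^0,\dots,h^J$. The right germ of $h^{j-1}$ and the left germ of $h^j$ lie in the same slice. Its product structure lets us join them by a continuous graph inside it. This gives a continuous $\tilde h$ on $\mathbb I$ that equals $h^j$ near $\sigma_j$, with $g[\tilde h]\ne0$ away from these points.

Put $d=\prod_j(\sigma-\sigma_j)^{n_j}$, where $n_j=\operatorname{ord}_{\sigma_j}g[h^j]$. Then $\tilde h$ and $d$ satisfy the bounds in (P2). By Hermite interpolation, $\tilde h=\phi_0+d\phi_1$, with $\phi_0$ polynomial and $\phi_1$ continuous. Replacing $\phi_1$ by a uniformly close polynomial gives a vector regular on $\mathbb I$. This proves the claim.

If $c_j=c_{j'}$ with $1\le j<j'\le J$, the points $\sigma_j,\dots,\sigma_{j'-1}$ can be deleted from (8). We may thus require $J\le|\mathcal C|$. Condition (8) is then a finite first-order formula, which completes the proof. ∎

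When the test succeeds, an observer can be found by applying Tarski's procedure to designs of increasing degree. The proofs of Theorems 1 and 2 apply to (4) for any subspaces nested along a narrow tree. This has a consequence for control.

**Corollary 1.** *Consider plants of fixed dimensions of the form*

$$\dot x=Ax+B_1u_1+B_2u_2+\bar B\bar u,\qquad y_i=C_ix\ \ (i=1,2),\qquad z=Hx.$$

*The existence of finite-dimensional LTI controllers $u_i=K_iy_i$ that make the closed loop Hurwitz and decouple $z$ from $\bar u$ is a computable semialgebraic condition. In particular, it is decidable for rational data.*

*Proof.* Joint stabilizability and detectability are necessary and semialgebraic, so assume them. Let $p_i=\dim y_i$ and $p=p_1+p_2$. By the Youla parametrization [18], the centralized stabilizing controllers are

$$K=N_KD_K^{-1},\qquad \operatorname{col}(D_K,N_K)=\Xi\operatorname{col}(I_p,W^\top),$$

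where $\Xi$ is fixed and $W$ is any stable matrix. Strict properness of the plant makes every such $K$ proper. The closed-loop map from $\bar u$ to $z$ has the form $T_1+T_2W^\top T_3$.

Let $\Xi_i$ consist of the rows of $\Xi$ that belong to $(y_i,u_i)$. The corresponding rows of $\operatorname{col}(I_p,K)$ have rank $p_i$ plus the rank of an off-diagonal block of $K$. Thus $K$ is block diagonal exactly when

$$\operatorname{rank}\big(\Xi_i\operatorname{col}(I_p,W^\top)\big)\le p_i,\qquad i=1,2.$$

Let $\rho$ be the rank of $\operatorname{col}(-T_3,T_1)$, and let $R$ be a matrix whose kernel is its image. Computing one rank in two ways gives

$$p+\operatorname{rank}(T_1+T_2W^\top T_3)=\operatorname{rank}\begin{bmatrix}I_p&-T_3\\T_2W^\top&T_1\end{bmatrix}=\rho+\operatorname{rank}\big(\Xi_3\operatorname{col}(I_p,W^\top)\big),$$

where $\Xi_3=R\operatorname{diag}(I_p,T_2)$. Decoupling is therefore a third rank constraint, with bound $p-\rho$.

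After transposition, the three constraints are (4) for a root with three leaves as children, which is a narrow tree. The proof of Theorem 2 applies. The feedback and injection gains that define the parametrization are treated as additional parameters and then eliminated. ∎

### E. Classification of Trees

The next theorem shows that the hypotheses on the tree cannot be weakened.

**Theorem 3.** *Fix a rooted tree and consider the following properties.*

*(a) For all plants and widths, a distributed UIO exists whenever, for each finite $\Gamma\subset\mathbb D$, some design has no pole in $\Gamma$.*

*(b) For all plants and widths, a distributed UIO exists whenever, for each finite $\Gamma\subset\mathbb D$, some design has no pole in $\mathbb I\cup\Gamma$.*

*(c) For all dimensions and widths, the plants that admit a distributed UIO form a semialgebraic set.*

*Property (a) holds if and only if the tree has at most two leaves. Each of (b) and (c) holds if and only if the tree is narrow. On every other tree, (b) and (c) fail already for stable plants with $n\le9$ and $q=3$.*

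*Proof.* For the positive statements in (a) and (b), the existence of a design gives $[H\ 0]V_2=0$. Let $\Gamma$ consist of the poles of $Z$ in $\mathbb D$ and all the sets $\Lambda_\nu$. By (3), a design without poles in $\Gamma$ forces $Z$ to be stable. By Lemma 4, its parameter $W$ comes from a pattern, which is simple if there are at most two leaves. This pattern meets the respective condition of Theorem 1. The positive statement in (c) is Theorem 2.

Section V-A disproves (a) on every tree with at least three leaves. A tree that is not narrow has either at least four leaves, or three leaves of which at least two are only children. Sections V-B and V-C disprove (b) and (c) in these two cases. ∎

## V. Examples

The examples are built on the stable plant

$$\begin{aligned}\dot x_j&=-x_j+u_j\quad(j=1,\dots,5),\\ \dot x_6&=-x_6+2x_5-u_5,\\ \dot x_7&=-x_7+2x_6-2x_5+u_5.\end{aligned}$$

From rest, $x_6=\sigma x_5$ and $x_7=\sigma^2x_5$. For a polynomial $a$ of degree at most two, $a(\sigma)x_5$ denotes the corresponding linear combination of $x_5,x_6,x_7$.

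Because $A$ is Hurwitz, $Y$ in (2) has no poles in $\mathbb D$ beyond those of $X$. Equation (2) then only requires $z=Xy$ for responses from rest. In each example, nodes that are not mentioned have no measurement. Their links have width $q$ and impose no constraint. The unit vectors of $\mathbb R^q$ are denoted by $e_j$.

### A. At Least Three Leaves

Let $a$ and $b$ be polynomials of degree at most two. Place the sensors

$$y_1=\operatorname{col}(x_1,\ b(\sigma)x_5),\qquad y_2=\operatorname{col}(x_2,x_4),\qquad y_3=\operatorname{col}(x_4,x_5)$$

at three leaves, each with width one. Let

$$z_1=x_1+x_4+a(\sigma)x_5,\qquad z_2=x_2+x_5 .$$

Matching the responses to $u_1$ and $u_2$ shows that the first columns of $X_1$ and $X_2$ are $e_1$ and $e_2$. Their rank constraints give $X_i=e_i[1\ \ -w_i]$ with $w_i\in\mathbb F$, for $i=1,2$. The responses to $u_4$ and $u_5$ then give

$$X_3=\begin{bmatrix}1&\varphi\\w_2&1\end{bmatrix},\qquad \varphi=a+bw_1.$$

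The last rank constraint is $w_2=1/\varphi$. Thus the designs correspond to the choices of $w_1$ with $\varphi\neq0$. Their poles in $\mathbb D$ are the poles of $w_1$ and the zeros of $\varphi$.

Take $a=\sigma$ and $b=4\sigma^2-1$. For any finite $\Gamma$, all but finitely many constants $w_1$ give a design without poles in $\Gamma$. However, a stable $w_1$ gives $\varphi(\pm\frac12)=\pm\frac12$, so $\varphi$ vanishes in between. No distributed UIO exists, and property (a) fails.

The same network shows that the order is unbounded. Take $a=1+\beta\sigma$ and $b=\sigma^2$. A distributed UIO exists for every real $\beta$, since $\varphi$ can be a Taylor polynomial of $e^{\beta\sigma}$ of high degree. In any stable design, the zeros and poles of $\varphi$ lie outside $\mathbb D$. Hence

$$|\beta|=|\varphi'(0)/\varphi(0)|\le2\deg\varphi.$$

As $\varphi$ is an entry of $X$, the total order of the observer is at least $|\beta|/2$.

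### B. At Least Four Leaves

Take $a=\alpha+\beta\sigma$ and $b=\sigma^2$, with $\alpha>1$. Add a sensor at a fourth leaf, with width one, and add a third target:

$$y_4=\operatorname{col}(x_3,\ x_4+x_5),\qquad z_3=x_3+x_5.$$

As before, $X_i=e_i[1\ \ -w_i]$ for $i=1,2$. Now also $X_4=e_3[1\ \ -w_3]$, and

$$X_3=\begin{bmatrix}1&\varphi\\w_2&1\\w_3&1+w_3\end{bmatrix},\qquad \varphi=\alpha+\beta\sigma+\sigma^2w_1.\tag{9}$$

This matrix has rank one exactly when $w_2=1/\varphi$ and $w_3=1/(\varphi-1)$. A distributed UIO therefore exists if and only if some $\varphi\in\mathbb S$ satisfies

$$\varphi(0)=\alpha,\qquad\varphi'(0)=\beta,\qquad\varphi(\sigma)\notin\{0,1\}\ \text{ for all }\sigma\in\mathbb D.\tag{10}$$

Let $\beta^*(\alpha)$ be the supremum of the feasible values of $\beta$. For $0\le\rho<1$, the function $\alpha^{(1+\rho\sigma)/(1-\rho\sigma)}$ has modulus greater than one on $\mathbb D$. Its Taylor polynomials of high degree satisfy (10) with $\beta=2\rho\alpha\log\alpha$.

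For an upper bound we use Landau's theorem in the form of [23]. A holomorphic function on the unit disc that omits $0$ and $1$ satisfies

$$|\varphi'(0)|\le2|\varphi(0)|\big(\big|\log|\varphi(0)|\big|+c_0\big),$$

where $c_0$ is an absolute constant. Consequently,

$$2\alpha\log\alpha\le\beta^*(\alpha)\le2\alpha(\log\alpha+c_0).\tag{11}$$

The parameters $(\alpha,\beta)$ enter only $H$, and they do so affinely. If property (c) held, $\beta^*$ would be a semialgebraic function. It would then be asymptotic to a constant times a rational power of $\alpha$, which contradicts (11).

Property (b) fails as well. For any $\beta$, a Taylor polynomial of high degree of

$$1+(\alpha-1)e^{\beta\sigma/(\alpha-1)}$$

has the required value and derivative at $0$ and exceeds $1$ on $\mathbb I$. Adding a suitable small multiple of $\sigma^2$ makes it avoid $0$ and $1$ on any given finite set $\Gamma$. Designs without poles in $\mathbb I\cup\Gamma$ thus exist even when $\beta>\beta^*(\alpha)$.

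### C. Three Leaves with Two Only Children

Keep the sensors $y_1,y_3,y_4$ of Section V-B, each with width one. Place $y_1$ and $y_4$ at two leaves that are only children, and place $y_3$ at the third leaf. Let nodes $2$ and $5$ be the parents of nodes $1$ and $4$, respectively. They differ from the root, and we give them width two.

Add two states, $\dot x_j=-x_j+u_j$ for $j=8,9$, and redefine

$$y_2=\operatorname{col}(x_2,x_9),\qquad y_5=\operatorname{col}(x_8,\ x_4-x_9),\qquad z_2=x_2+x_8+x_5.$$

The matrices $X_1$ and $X_4$ have the same form as before. The responses to $u_2$ and $u_8$ show that $X_2$ and $X_5$ both have first column $e_2$. The response to $u_9$ shows that their second columns are equal.

The constraint $\operatorname{rank}[X_1\ X_2]\le2$ places this common column in the span of $e_1,e_2$. The constraint $\operatorname{rank}[X_4\ X_5]\le2$ places it in the span of $e_2,e_3$. Both constraints hold exactly when the column is $-w_2e_2$ for some $w_2\in\mathbb F$. Then

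$$X_2y_2+X_5y_5=e_2(x_2+x_8-w_2x_4),$$

and $X_3$ is again given by (9). The argument of Section V-B applies without change, so (b) and (c) fail.

## VI. Conclusion

We have identified the rooted trees on which LTI distributed UIOs with limited messages have a necessary and sufficient existence condition given by finitely many polynomial inequalities. With at most two leaves, local conditions at finitely many frequencies suffice. On the remaining narrow trees, a condition on the real axis must be added. On all other trees the existence region can have a boundary that is not semialgebraic, so no finite subspace or rank test describes it. The positive result also decides disturbance decoupling with internal stability for two decentralized LTI controllers.

The decision procedure is not claimed to be efficient. The negative result concerns algebraic descriptions and does not assert algorithmic undecidability. Graphs with cycles, limits on messages sent away from the root, and nonlinear nodes such as the sign-coupled observers of [4] are not covered here.
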